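# Graphical criteria for finite sample inference on total effects in causal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total causal effects are routinely estimated by least squares regression on a valid adjustment set. In a causal linear model, the Gaussian formula for the asymptotic variance of this estimator holds for all error distributions, although the regression is typically misspecified. We ask whether this has a finite sample counterpart and obtain a dichotomy for all scale invariant rational functions of the covariance matrix. If such a parameter does not depend on the error variances, it has confidence sets that are valid at every sample size for all error distributions and, given fourth moments, are asymptotically no longer than the Gaussian interval. Otherwise no valid confidence set shrinks at all. For regression coefficients we give a necessary and sufficient graphical criterion for the first case. We also construct a closed form interval whose coverage is exactly nominal for every valid adjustment set, without moment conditions. The optimal adjustment set yields the asymptotically shortest such interval.

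## 1 Introduction

A standard way to estimate a total effect is to regress the outcome on the treatment and suitable covariates. The suitable sets, called valid adjustment sets, can be read off the causal graph (Shpitser et al., 2010; Perković et al., 2018). For causal linear models, Henckel et al. (2022) showed how to compare their asymptotic variances graphically and identified an optimal set. This theory has been extended to non-parametric estimators (Rotnitzky and Smucler, 2020), to hidden variables (Runge, 2021) and, for Gaussian errors, to finite samples (Rutsch et al., 2025).

The linear theory rests on a curious fact, Proposition 3.1 of Henckel et al. (2022). With non-Gaussian errors the adjusted regression can be non-linear and heteroskedastic, yet the textbook variance formula remains correct for the treatment coefficient. An example in their Supplement shows that it can fail for another coefficient of the same regression. This leads to our question: *which coefficients of a causal linear model permit distribution-free inference at a finite sample size, and at what cost in precision?*

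The textbook interval does not settle this (see Example 2.1), and existing theory for non-Gaussian structural equation models is asymptotic (Anderson and Amemiya, 1988; Browne and Shapiro, 1988; Su and Henckel, 2022; Mareis et al., 2026). One might expect a negative answer, since even a mean admits no useful distribution-free interval (Bahadur and Savage, 1956). Constructions that combine finite sample validity with the usual asymptotic length rely on known bounds for the support or the kurtosis (Romano and Wolf, 2000; Derumigny et al., 2025).

The closest work concerns permutation tests for regression coefficients (Lei and Bickel, 2021; Guan, 2024; Wen et al., 2025; see also Li et al., 2026). These tests need no moments. Their guarantees, however, assume a linear outcome regression with errors that are exchangeable given the design. For a valid adjustment set, this can fail for the outcome regression and the treatment regression at once.

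Our first result answers the question for a large class of parameters (Theorem 3.2). Finite sample validity is either asymptotically free or incompatible with learning the parameter, depending on whether the parameter varies with the error variances. The favourable case covers adjustment, as well as instrumental variable, front-door and other rational identification formulas. Second, we characterize graphically the regression coefficients that fall in this case (Theorem 3.5). Together, these results give a converse to the proposition of Henckel et al. Third, we construct an exact interval for these coefficients (Theorem 3.7) and show that the graphical efficiency theory governs its length (Theorem 3.9). Proofs are given in the Supplement.

## 2 Preliminaries

**Causal linear models.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf V$ and let
$$V_i=\sum_{V_j\in \mathrm{pa}(V_i)}a_{ij}V_j+\epsilon_{v_i}.$$
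An *error distribution* is a law under which the errors are independent and have Lebesgue densities, mean zero and finite variances $\omega=(\omega_v)$. We regard the graph and the edge coefficients as fixed and let the error distribution vary.

We observe $n$ independent copies of $\mathbf W\subseteq\mathbf V$, where $d=|\mathbf W|$. The other nodes may be latent. Then $\mathbf W=\Lambda\epsilon$ for a matrix $\Lambda$ of full row rank, and $\mathbf W$ has covariance matrix $\Sigma(\omega)=\Lambda\,\mathrm{diag}(\omega)\Lambda^T$. We write $\hat\Sigma$ for the usual unbiased sample covariance matrix.

**Total effects and valid adjustment sets.** Let $X\ne Y$ be nodes outside a node set $\mathbf Z$. The total effect $\tau_{yx}$ is the sum, over directed paths from $X$ to $Y$, of the products of the edge coefficients. The partial total effect $\tau_{yx.\mathbf z}$ counts only the paths that avoid $\mathbf Z$. Nodes other than $X$ on directed paths from $X$ to $Y$ are *causal nodes*. The set $\mathbf Z$ is a *valid adjustment set* relative to $(X,Y)$ if it contains no descendant of a causal node and blocks every path from $X$ to $Y$ that is not directed towards $Y$. Every node is its own ancestor and descendant.

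**Regression coefficients.** Let $\beta_{yx.\mathbf z}$ be the population coefficient of $X$ in the least squares regression of $Y$ on $X$ and $\mathbf Z$, and let $\hat\beta_{yx.\mathbf z}$ be its estimator. Let $\sigma_{yy.x\mathbf z}$ and $\sigma_{xx.\mathbf z}$ denote residual variances and put
$$v(\mathbf Z)=\sigma_{yy.x\mathbf z}/\sigma_{xx.\mathbf z}.$$
We use two results of Henckel et al. (2022, Proposition 3.1 and Theorem 3.13).

- If $\mathbf Z$ is valid, then $\beta_{yx.\mathbf z}=\tau_{yx}$ and $\hat\beta_{yx.\mathbf z}$ has asymptotic variance $v(\mathbf Z)$. The same holds for each entry of a joint effect, with the other treatments added to $\mathbf Z$.
- Let $\mathbf O$ consist of the parents of causal nodes, except for $X$ and the descendants of causal nodes. If $Y$ is a descendant of $X$, then $\mathbf O$ is valid and $v(\mathbf O)\le v(\mathbf Z)$ for every valid $\mathbf Z$.

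**Parameters.** A *parameter* is a ratio $\varphi=f/g$ of two homogeneous polynomials of equal degree in the entries of a covariance matrix. Its domain $\mathcal U$ is the set of positive definite matrices with $g\neq0$. We assume that $g(\Sigma(\omega))$ is not identically zero and consider only $\omega$ with $\Sigma(\omega)\in\mathcal U$. Let $\nabla\varphi$ be the symmetric matrix with $d\varphi=\mathrm{tr}(\nabla\varphi\,d\Sigma)$. For Gaussian errors, $\varphi(\hat\Sigma)$ has asymptotic variance
$$s^2(\Sigma)=2\,\mathrm{tr}\{(\nabla\varphi(\Sigma)\Sigma)^2\}.$$
For $\varphi=\beta_{yx.\mathbf z}$ this equals $v(\mathbf Z)$.

**Honest confidence sets.** Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. A confidence set is *honest* if it contains $\varphi(\Sigma(\omega))$ with probability at least $1-\alpha$ under every error distribution.

**Example 2.1.** Consider $X\to Y$ and let both errors be centred Bernoulli variables with success probability $(0.17/n)^{1/2}$, smoothed by negligible Gaussian noise. The number $N$ of observations with two successes is asymptotically Poisson with mean $0.17$. The $t$-statistic at the true effect is $(N-0.17)/\sqrt{0.17}+o_P(1)$, and the leading term exceeds $2$ when $N\ge1$. The coverage of the textbook 95% interval thus tends to $e^{-0.17}\approx0.84$ along this sequence.

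## 3 Main results

### 3.1 Honest inference in causal linear models

**Definition 3.1.** A parameter $\varphi$ is *variance-free* in a causal linear model if $\varphi(\Sigma(\omega))$ does not depend on $\omega$.

Invariance under changes of the noise is a familiar mark of causal quantities (Peters et al., 2016). It also decides whether honest inference is possible.

**Theorem 3.2.** *For every parameter $\varphi$ there are sets $C_n$, computed from $\varphi$, $\alpha$ and the data alone, such that the following holds in every causal linear model.*

*(i) Suppose that $\varphi$ is variance-free. Then $C_n$ is honest for every $n$. If the errors have finite fourth moments and $s=s(\Sigma(\omega))>0$, then $\varphi(\hat\Sigma)$ has asymptotic variance $s^2$ and, for every $\eta>0$,*
$$P\Big(C_n\subseteq\big[\varphi(\hat\Sigma)\pm(z_\alpha+\eta)\,s/\sqrt n\,\big]\Big)\to1.$$

*(ii) Suppose that $\varphi$ is not variance-free. Then the asymptotic variance of $\varphi(\hat\Sigma)$ exceeds $s^2$ for some error distribution. The set $\Theta$ of all values $\varphi(\Sigma(\omega))$ contains an interval of positive length, and every honest confidence set $C$ satisfies*
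$$P(t\in C)\ge1-\alpha\qquad\text{for all }t\in\Theta$$
*at every sample size and under every error distribution. This holds even if $C$ may use the graph, the edge coefficients and observations of all nodes.*

The statements on asymptotic variances follow from a classical formula (Browne and Shapiro, 1988), and the bound in (ii) uses the contamination argument of Bahadur and Savage (1956). The main content is the existence of $C_n$.

The idea is to compare $\hat\Sigma$ with $\Sigma(\hat\omega)$, where $\hat\omega$ holds the unobserved sample variances of the errors. The distance from $\hat\Sigma$ to the true covariance matrix cannot be controlled uniformly over error distributions. Around $\Sigma(\hat\omega)$, however, the second moments of $\hat\Sigma$ never exceed those of a Wishart matrix (Lemma A.1). A variance-free parameter takes the same value at both matrices.

The coverage proof uses no moments, so it also applies to Cauchy errors. The sets $C_n$ serve as an existence result, and we do not expect them to be short at moderate sample sizes.

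**Example 3.3.** Total effects depend only on the edge coefficients. Hence every parameter that identifies a total effect for all error variances is variance-free. This covers adjustment, the instrumental variable ratio $\Sigma_{iy}/\Sigma_{ix}$ and the front-door product $\beta_{mx}\beta_{ym.x}$. It also covers the recursive least squares formula of Guo and Perković (2022), which without latent variables is efficient among regular estimators based on $\hat\Sigma$. The precision of that estimator is therefore asymptotically attained by an honest confidence set.

### 3.2 A graphical criterion for regression coefficients

Every linear combination $V$ of nodes is a linear form in the errors. Given $\mathbf S\subseteq\mathbf V$, write $V=V'+V''$, where $V'$ collects the errors of the nodes in $\mathbf S$ and $V''$ the others.

**Proposition 3.4.** *The coefficient $\beta_{yx.\mathbf z}$ is variance-free with value $\beta$ if and only if there is a set $\mathbf S\subseteq\mathbf V$ such that, with $U=Y-\beta X$,*
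$$X'\in\mathrm{span}(\mathbf Z),\qquad U''\in\mathrm{span}(\mathbf Z),\qquad Z'\in\mathrm{span}(\mathbf Z)\ \text{ for all }Z\in\mathbf Z.\tag{1}$$
*In this case the residual of $X$ on $\mathbf Z$ is independent of the residual of $Y$ on $X$ and $\mathbf Z$.*

Thus $\mathrm{span}(\mathbf Z)$ splits into two independent parts, one attached to the treatment and one to the outcome. This is a linear counterpart of the c-component factorization of Tian and Pearl (2002). For valid adjustment sets the independence of the residuals is known (Entner et al., 2012; Henckel et al., 2022, Lemma B.3). That lemma is also close to the first half of the next result.

**Theorem 3.5.** *Let $\mathcal G_{\mathbf Z}$ be the DAG obtained from $\mathcal G$ by deleting all edges out of $\mathbf Z$.*

*(i) If $\mathbf Z$ is a valid adjustment set relative to $(X,Y)$ in $\mathcal G_{\mathbf Z}$, then for all edge coefficients $\beta_{yx.\mathbf z}$ is variance-free and equals $\tau_{yx.\mathbf z}$.*

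*(ii) Otherwise $\beta_{yx.\mathbf z}$ fails to be variance-free for all positive edge coefficients, and for Lebesgue almost all edge coefficients.*

For generic edge coefficients, a regression coefficient therefore has honest confidence sets of vanishing diameter exactly when it identifies a partial total effect.

**Example 3.6.** In Section A.1 of their Supplement, Henckel et al. (2022) consider the DAG formed by
$$X\to M\to Y,\qquad X\leftarrow A_1\to A_2\to Y,\qquad X\leftarrow B_1\leftarrow B_2\to Y,$$
with coefficient $20$ on $B_2\to Y$ and $1$ on all other edges. They regress $Y$ on $X,A_2,B_1$ and observe that the variance formula fails for $B_1$ only.

The coefficients of $X$ and $A_2$ satisfy the criterion in Theorem 3.5(i). For $X$, condition (1) holds with $\mathbf S=\{B_1,B_2,M,Y\}$, since $X'=B_1$ and $U''=A_2$. The coefficient of $B_1$ is $20\,\omega_{b_2}/(\omega_{b_1}+\omega_{b_2})$, so $\Theta=(0,20)$. By Theorem 3.2(ii) and Fubini's theorem, every honest 95% interval for it has expected length at least $19$. This holds at any sample size, even when the errors happen to be Gaussian.

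### 3.3 An exact confidence interval

By Proposition 3.4, permuting the errors in $\mathbf S$ across observations permutes one part of $\mathrm{span}(\mathbf Z)$ and fixes the other. The two parts generally depend on unknown edge coefficients, so we cannot carry out this permutation. We can, however, project out all permuted copies of $\mathbf Z$. The resulting projection is unaffected by the permutation, whatever the two parts are.

Let $x,y\in\mathbb R^n$ and $\mathbf z\in\mathbb R^{n\times p}$ hold the data, where $p=|\mathbf Z|$.

> **Algorithm 1: Exact interval**
>
> **Input:** $x,y,\mathbf z$, a divisor $m$ of $n$ and an integer $1\le k<m/2$.
>
> 1. Let $\Pi$ be the matrix that shifts the observations cyclically by $n/m$ places.
> 2. Let $Q$ be the projection onto the orthogonal complement of the columns of $\mathbf 1,\mathbf z,\Pi\mathbf z,\dots,\Pi^{m-1}\mathbf z$.
> 3. For $j=1,\dots,m-1$ compute
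> $$\hat\beta_j=\frac{x^TQ(I-\Pi^j)y}{x^TQ(I-\Pi^j)x}.$$
>
> **Output:** the interval $[\hat\beta_{(k)},\hat\beta_{(m-k)}]$ between two order statistics, or $\mathbb R$ if a denominator vanishes.

**Theorem 3.7.** *Let $\beta_{yx.\mathbf z}$ be variance-free with value $\beta$. For arbitrary independent errors, with or without densities or moments, the output of Algorithm 1 contains $\beta$ with probability at least $1-2k/m$. If the errors have densities and $n\ge m(p+1)$, the output is almost surely bounded and its coverage is exactly $1-2k/m$.*

In particular, take any valid adjustment set and $m=40$. The range of the $39$ estimates is then an exact 95% interval for the total effect. The same applies to the entries of a joint effect. Nothing about the graph is used beyond the validity of the set, and latent nodes are allowed.

The test behind Algorithm 1 is a variant of the cyclic permutation test of Lei and Bickel (2021), and intervals of this order statistic form go back to Hartigan (1969). What is new is that it remains exact although the regression errors need not be exchangeable given the design. In Example 3.6 with non-Gaussian errors, the outcome residual depends on $B_1$ and the treatment residual depends on $A_2$.

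For large adjustment sets there is an alternative that needs about two observations per covariate. Let $m\ge4$ be a power of two that divides $n$, and number the observations $0,\dots,n-1$. For $j=1,\dots,m-1$, pair observation $i$ with $i\oplus j$, where $\oplus$ is bitwise exclusive or. Let $\tilde\beta_j$ be the estimate of $\beta_{yx.\mathbf z}$ obtained by least squares, without intercept, from the $n/2$ within-pair differences.

**Proposition 3.8.** *Let $\beta_{yx.\mathbf z}$ be variance-free with value $\beta$. If the errors have densities and $n\ge2(p+1)$, then*
$$P\big(\min_j\tilde\beta_j\le\beta\le\max_j\tilde\beta_j\big)\ge1-2/m.$$

The proof uses a pairwise counting argument in the spirit of Barber et al. (2021) and Guan (2024).

### 3.4 The optimal adjustment set

The exact interval agrees with the textbook interval to first order.

**Theorem 3.9.** *Consider a sequence of causal linear models in which $\beta_{yx.\mathbf z}$ is variance-free and the errors have uniformly bounded kurtosis. Let $m\to\infty$, $2k/m\to\alpha$ and $m(p+1)=o(\sqrt n)$. Then the endpoints in Algorithm 1 are*
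$$\hat\beta_{yx.\mathbf z}\pm\{z_\alpha+o_P(1)\}\sqrt{v(\mathbf Z)/n}.$$

Combining this with the optimality of $\mathbf O$ gives the following.

**Corollary 3.10.** *Fix a causal linear model whose errors have finite fourth moments, let $Y$ be a descendant of $X$ and let $\mathbf Z$ be a valid adjustment set. With $m$ and $k$ as in Theorem 3.9, the length of the exact interval from $\mathbf O$, divided by that from $\mathbf Z$, converges in probability to $\sqrt{v(\mathbf O)/v(\mathbf Z)}\le1$.*

In the same way, the comparison criterion and the pruning procedure of Henckel et al. (2022) rank the asymptotic lengths of exact intervals.

## 4 Discussion

For the parameters considered here, three properties coincide: independence from the error variances, correctness of the Gaussian variance formula for all error distributions with fourth moments, and the existence of honest confidence sets that shrink. For regression coefficients these properties can be read off the graph, and exact coverage is available in closed form.

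Apart from the graphical statements, our arguments use only that the observed variables are linearly independent linear forms in independent errors. They therefore extend to linear models with feedback. Independence of the errors is used throughout, so correlated errors are covered only when they arise from linear latent variables.

Our length results are asymptotic, and we have not studied the intervals numerically. The choice of $m$ trades the variability of the order statistics against the $mp$ dimensions that are projected out. We also do not know whether formulas such as the front-door product admit short intervals whose coverage is exactly nominal.

# Supplement

## A Proof of Theorem 3.2

**Construction.** Let $B=\lfloor n^{1/7}\rfloor$ and $\ell=\lfloor n/B\rfloor\ge B^6$. If $B=1$, let $C_n=\mathbb R$. Otherwise divide the first $B\ell$ observations into $B$ batches of size $\ell$, with sample covariance matrices $\hat\Sigma_b$. For $\Psi\in\mathcal U$ put
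$$\Delta_b(\Psi)=\Psi^{-1/2}\hat\Sigma_b\Psi^{-1/2}-I,\qquad 
\xi_b(\Psi)=\frac{\sqrt{\ell-1}\ \mathrm{tr}\{\nabla\varphi(\Psi)(\hat\Sigma_b-\Psi)\}}{s(\Psi)},$$
with $\xi_b(\Psi)=0$ if $s(\Psi)=0$.

For $\xi\in\mathbb R^B$ with average $\bar\xi$, let $T(\xi)=\sqrt B\,|\bar\xi|$ if the empirical distribution function of the numbers $\xi_b-\bar\xi$ is within $B^{-1/4}$ of $\Phi$ in the supremum norm. Otherwise let $T(\xi)=0$.

Let $c_B$ be the smallest $c\ge0$ such that $P(T(\xi)>c)\le\alpha(1-1/B)$ whenever the $\xi_b$ are i.i.d. with mean zero and variance at most one. It exists by Chebyshev's inequality and right continuity, and it depends only on $B$ and $\alpha$.

Let $C_n$ be the set of all $t$ for which there are $\Psi_1,\dots,\Psi_B\in\mathcal U$ with
$$\varphi(\Psi_b)=t\ \text{ and }\ \|\Delta_b(\Psi_b)\|_F^2\le\frac{B^2d(d+1)}{\alpha(\ell-1)}\ \text{ for all }b,\qquad T\big((\xi_b(\Psi_b))_b\big)\le c_B.\tag{2}$$
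The events below that involve $C_n$ are projections of Borel sets or complements of such projections, so they are universally measurable.

**Coverage in (i).** Let $\theta$ be the common value of $\varphi(\Sigma(\omega))$. Let $\hat\omega_b$ hold the sample variances of the errors in batch $b$, and take $\Psi_b=\Sigma(\hat\omega_b)$. The coordinates of $\hat\omega_b$ are independent and atomless, so $\hat\omega_b$ is almost surely positive and avoids the zeros of $g(\Sigma(\cdot))$. Hence $\Psi_b\in\mathcal U$ and $\varphi(\Psi_b)=\theta$.

By Lemma A.1 and Markov's inequality, the norm bound in (2) fails for some $b$ with probability at most $\alpha/B$. Now apply Lemma A.1 with $K=\Psi_b^{1/2}\nabla\varphi(\Psi_b)\Psi_b^{1/2}$, for which $2\|K\|_F^2=s^2(\Psi_b)$. It shows that the i.i.d. variables $\xi_b(\Psi_b)$ have mean zero and variance at most one. The last condition in (2) thus fails with probability at most $\alpha(1-1/B)$, and $P(\theta\in C_n)\ge1-\alpha$.

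**The asymptotic variance.** Assume finite fourth moments. Write $\Sigma=\Sigma(\omega)$ and $c=\Lambda^T\nabla\varphi(\Sigma)\Lambda$. By the delta method, $\varphi(\hat\Sigma)$ has influence function $\psi=\epsilon^Tc\,\epsilon-E[\epsilon^Tc\,\epsilon]$. Let $\kappa_v$ be the fourth cumulant of $\epsilon_v$. Then
$$\mathrm{var}(\psi)=s^2+\sum_v c_{vv}^2\kappa_v,\qquad c_{vv}=\frac{\partial\varphi(\Sigma(\omega))}{\partial\omega_v}.$$
In case (i) all $c_{vv}$ vanish. So $\mathrm{var}(\psi)=s^2$, and $\psi=\sum_{u\ne v}c_{uv}\epsilon_u\epsilon_v$ has a finite fourth moment.

In case (ii), $\varphi(\Sigma(\omega))$ is a non-constant rational function, so some $c_{vv}$ is non-zero at some $\omega$. Laplace errors with these variances give $\mathrm{var}(\psi)>s^2$. The non-zero derivative also shows that $\Theta$ contains an interval.

**Length in (i).** Put $\delta=B/\sqrt\ell\to0$. All remainders below are uniform over $b$ and over all $(t,\Psi_1,\dots,\Psi_B)$ satisfying (2).

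Since $E\|\hat\Sigma_b-\Sigma\|_F^2=O(1/\ell)$, we have $\max_b\|\hat\Sigma_b-\Sigma\|=O_P(\delta)$. The same rate holds for the batch means of $\mathbf W$. The norm bound in (2) gives $\Delta_b(\Psi_b)=O(\delta)$, and hence $\|\Psi_b-\Sigma\|=O_P(\delta)$. Let $\bar\psi_b$ be the average of $\psi$ in batch $b$. Taylor expansions at $\Psi_b$ and at $\Sigma$ yield
$$\mathrm{tr}\{\nabla\varphi(\Psi_b)(\hat\Sigma_b-\Psi_b)\}=\varphi(\hat\Sigma_b)-t+O_P(\delta^2)=\theta-t+\bar\psi_b+O_P(\delta^2).$$
The left side is $O_P(\delta)$, and $s(\Psi_b)=s+O_P(\delta)$. As $\sqrt\ell\,\delta^2\le1/B$, it follows that
$$\xi_b(\Psi_b)=\sqrt\ell\,(\theta-t)/s+\zeta_b+O_P(1/B),\qquad \zeta_b=\sqrt\ell\,\bar\psi_b/s.\tag{3}$$

After centring, these values differ from the $\zeta_b$ by $O_P(B^{-1/2})$. By the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, the empirical distribution function of the $\zeta_b$ is within $O_P(B^{-1/2})$ of $\Phi$. Since $\Phi$ is Lipschitz, the same holds for the centred values. With probability tending to one, therefore, $T=\sqrt B\,|\bar\xi|$ for all solutions of (2). On this event, (3) gives
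$$\sup_{t\in C_n}\sqrt{B\ell}\,|\theta+\bar\psi-t|/s\le c_B+O_P(B^{-1/2}),$$
where $\bar\psi$ is the average of the $\bar\psi_b$. Finally, $B\ell/n\to1$ and $\varphi(\hat\Sigma)=\theta+\bar\psi+o_P(n^{-1/2})$. Lemma A.2 completes the proof of (i).

**The lower bound in (ii).** Fix an error distribution $P$ with marginals $P_v$ and variances $\omega$, and let $t=\varphi(\Sigma(\omega^*))\in\Theta$. As $\varphi$ is scale invariant, we may assume that $\omega^*_v>\omega_v$ for all $v$. For $\eta\in(0,1)$, let $P^\eta$ have independent errors with laws
$$(1-\eta)P_v+\eta\,\mathcal N\big(0,\{\omega_v^*-(1-\eta)\omega_v\}/\eta\big).$$
This is an error distribution with variances $\omega^*$, so $P^\eta(t\in C)\ge1-\alpha$. Samples of size $n$ from $P$ and $P^\eta$ can be coupled to agree with probability at least $1-n|\mathbf V|\eta$. Letting $\eta\to0$ gives $P(t\in C)\ge1-\alpha$. ∎

The first lemma builds on the permutation moments of a sample correlation (Pitman, 1937).

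**Lemma A.1.** *Consider $\ell\ge2$ observations with independent errors that have densities. Let $\hat\omega$ hold the sample variances of the errors, and put $\Psi=\Sigma(\hat\omega)$ and $\Delta=\Psi^{-1/2}\hat\Sigma\Psi^{-1/2}-I$. For every symmetric matrix $K$ that is a function of $\hat\omega$,*
$$E[\mathrm{tr}(K\Delta)\mid\hat\omega]=0,\qquad E[\{\mathrm{tr}(K\Delta)\}^2\mid\hat\omega]\le\frac{2\|K\|_F^2}{\ell-1}.$$
*In particular, $E\|\Delta\|_F^2\le d(d+1)/(\ell-1)$.*

*Proof.* Condition on the unordered sample of each error. This fixes $\hat\omega$, and the orderings are independent and uniform. Let $w_v\in\mathbb R^\ell$ be the sample of $\epsilon_v$, centred and scaled to unit length. Conditionally,
$$E[w_v]=0,\qquad E[w_vw_v^T]=(I-\mathbf 1\mathbf 1^T/\ell)/(\ell-1).$$
Hence the sample correlations $R_{uv}=w_u^Tw_v$, $u<v$, have mean zero and variance $1/(\ell-1)$. They are uncorrelated, because in a product of two distinct ones some $w_v$ occurs only once.

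The matrix $J=\Psi^{-1/2}\Lambda\,\mathrm{diag}(\hat\omega)^{1/2}$ satisfies $JJ^T=I$ and $\Delta=J(R-I)J^T$. With $\tilde K=J^TKJ$ we get $\mathrm{tr}(K\Delta)=2\sum_{u<v}\tilde K_{uv}R_{uv}$. This has mean zero and variance at most $2\|\tilde K\|_F^2/(\ell-1)$, and $\|\tilde K\|_F=\|K\|_F$. Summing over an orthonormal basis of the symmetric matrices gives the last claim. ∎

**Lemma A.2.** $\limsup_{B\to\infty}c_B\le z_\alpha$.

*Proof.* Fix $c>z_\alpha$ and any sequence of laws $F_B$ with mean zero and variance at most one. It suffices to show that $\limsup P(T>c)\le2\Phi(-c)$, since this bound is less than $\alpha$. By passing to subsequences, we may assume that $\|F_B-\Phi\|_\infty$ converges to some $\rho$.

Suppose that $\rho>0$. We have $\bar\xi\to0$ in probability. By the DKW inequality, the centred empirical distribution function is then at distance $\rho+o_P(1)$ from $\Phi$. Thus $P(T=0)\to1$.

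Suppose that $\rho=0$. For each $L$, the truncated moment $E[\xi_1^2\mathbb 1\{|\xi_1|\le L\}]$ converges to its standard normal value, which tends to one as $L\to\infty$. Since $E[\xi_1^2]\le1$, the variances tend to one and Lindeberg's condition holds. So $\sqrt B\,\bar\xi$ is asymptotically standard normal, and the claim follows from $T\le\sqrt B\,|\bar\xi|$. ∎

## B Proofs for Section 3.2

*Proof of Proposition 3.4.* Suppose that (1) holds. Then $\mathrm{span}(\mathbf Z)$ is the sum of the spans of the $Z'$ and of the $Z''$, and these two spaces are independent. The residual of $X$ on $\mathbf Z$ is therefore the residual of $X''$ on the $Z''$. Likewise, the residual of $U$ on $\mathbf Z$ is that of $U'$ on the $Z'$. The two residuals involve disjoint sets of errors and are independent. Hence the second is uncorrelated with both $X$ and $\mathbf Z$. It is thus the residual of $Y$ on $X$ and $\mathbf Z$, and $\beta_{yx.\mathbf z}=\beta$ for every $\omega$.

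Conversely, suppose that $\beta_{yx.\mathbf z}=\beta$ for all $\omega$. Identify linear forms in the errors with their coefficient vectors in $\mathbb R^{\mathbf V}$, and let $e_v$ be the unit vectors. Let $\Gamma$ have columns $X$ and $\mathbf Z$, and put
$$\Omega=\mathrm{diag}(\omega),\qquad K=\Gamma(\Gamma^T\Omega\Gamma)^{-1}\Gamma^T.$$
The matrix $K$ is symmetric with range $\mathrm{span}(X,\mathbf Z)$. The residual of $Y$ on $X$ and $\mathbf Z$ is $b(\omega)=Y-K\Omega Y$. Since $\partial K/\partial\omega_v=-Ke_ve_v^TK$,
$$\partial b/\partial\omega_v=-b_v(\omega)\,Ke_v.\tag{4}$$

Let $\mathbf S$ be the set of $v$ for which the rational function $b_v$ is not identically zero. Fix $\omega$ with $b_v(\omega)\ne0$ for all $v\in\mathbf S$. The function $b$ takes its values in $\mathbb R^{\mathbf S}$ and, because $\beta$ is constant, in the affine space $U+\mathrm{span}(\mathbf Z)$. By (4),
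$$Ke_v\in\mathbb R^{\mathbf S}\cap\mathrm{span}(\mathbf Z)\qquad\text{for all }v\in\mathbf S.$$
As $K$ is symmetric and preserves $\mathbb R^{\mathbf S}$, it commutes with the coordinate projection $V\mapsto V'$. This projection therefore maps the range of $K$ onto $K\mathbb R^{\mathbf S}\subseteq\mathrm{span}(\mathbf Z)$. So $X'$ and all $Z'$ lie in $\mathrm{span}(\mathbf Z)$, and hence so do all $Z''$. Finally, $U-b\in\mathrm{span}(\mathbf Z)$ and $b''=0$, which gives $U''\in\mathrm{span}(\mathbf Z)$. ∎

*Proof of Theorem 3.5.* Write the matrix of edge coefficients as $A_0+A_1$, where $A_1$ holds the edges out of $\mathbf Z$. Let $\tilde{\mathbf V}=(I-A_0)^{-1}\epsilon$ be the corresponding model on $\mathcal G_{\mathbf Z}$. Then
$$\mathbf V-\tilde{\mathbf V}=(I-A_0)^{-1}A_1\mathbf V$$
has all its entries in $\mathrm{span}(\mathbf Z)$. Hence $\mathrm{span}(\tilde{\mathbf Z})\subseteq\mathrm{span}(\mathbf Z)$, with equality because the dimensions agree. The two models thus have the same $\beta_{yx.\mathbf z}$ for every $\omega$. The total effect in $\mathcal G_{\mathbf Z}$ is $\tau_{yx.\mathbf z}$, which proves (i).

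For (ii) we work in $\mathcal G_{\mathbf Z}$, where the nodes of $\mathbf Z$ have no children. Suppose that the edge coefficients are positive and that (1) holds. We show that $\mathbf Z$ is valid. By positivity, the errors occurring in a node are exactly those of its ancestors.

The error of $Z\in\mathbf Z$ occurs in no other node. An element of $\mathrm{span}(\mathbf Z)$ is therefore determined by its coefficients on these errors. So (1) forces $X'=0$, $U''=0$ and $Z'\in\{0,Z\}$ for all $Z\in\mathbf Z$. In particular $X\notin\mathbf S$, so $\epsilon_x$ does not occur in $U$ and $\beta=\tau_{yx}$. The coefficient of $\epsilon_v$ in $U$ is then the sum over the directed paths from $v$ to $Y$ that avoid $X$. We conclude:

- (a) no ancestor of $X$ is in $\mathbf S$;
- (b) every node with a directed path to $Y$ that avoids $X$ is in $\mathbf S$;
- (c) for each $Z\in\mathbf Z$, either all or none of its ancestors are in $\mathbf S$.

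If some $Z\in\mathbf Z$ were a descendant of a causal node $C$, then $X\notin\mathbf S$ and $C\in\mathbf S$ would both be ancestors of $Z$. This contradicts (c).

Now suppose that a path from $X$ to $Y$ is open given $\mathbf Z$ and not directed towards $Y$. Cut it at its $l\ge0$ colliders into $l+1$ segments. Segment $i\in\{0,\dots,l\}$ has a node $R_i$ from which it is directed towards both of its ends. By (a), $R_0\notin\mathbf S$. The nodes $R_{i-1}$ and $R_i$ are ancestors of the $i$th collider, and hence of a common node of $\mathbf Z$. By (c) and induction, $R_l\notin\mathbf S$. But the subpath from $R_l$ to $Y$ is directed, and it avoids $X$ because the whole path is not directed. This contradicts (b). So $\mathbf Z$ is valid.

Hence, if $\mathbf Z$ is not valid in $\mathcal G_{\mathbf Z}$, then for any positive edge coefficients there are $\omega$ and $\omega^*$ at which $\beta_{yx.\mathbf z}$ differs. For one such pair, the difference is a non-zero rational function of the edge coefficients. It vanishes only on a null set. ∎

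## C Proofs for Section 3.3

Let $\mathbf S$ be as in Proposition 3.4 and put $u=y-\beta x$. The relations (1) are identities between linear forms, so they hold for the data whatever the law of the errors. Both procedures depend on $\mathbf z$ only through its column space. We may therefore take $\mathbf z=(\mathbf z_1,\mathbf z_2)$, where $\mathbf z_1$ involves only errors in $\mathbf S$ and $\mathbf z_2$ only the others.

*Proof of Theorem 3.7.* The range of $Q$ is invariant under the orthogonal matrix $\Pi$, so $Q\Pi=\Pi Q$. Put $T_j=(Qx)^T\Pi^jQu$, with indices modulo $m$.

Apply $\Pi^h$ to the samples of all errors in $\mathbf S$. This preserves the joint law of the errors. It replaces $\mathbf z_1$ by $\Pi^h\mathbf z_1$ and fixes $\mathbf z_2$, so $Q$ is unchanged. By (1), $Qx=Qx''$ is unchanged, while $Qu=Qu'$ becomes $\Pi^hQu$. Thus $(T_j)_j$ has the same law as $(T_{j+h})_j$.

For any values of the $T_j$, at most $k$ indices $h$ satisfy $\#\{j:T_j\ge T_h\}\le k$, and exactly $k$ do if there are no ties. Averaging over $h$ gives
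$$P(\#\{j:T_j\ge T_0\}\le k)\le k/m,\tag{5}$$
with equality if ties have probability zero.

The denominator of $\hat\beta_j$ is $D_j=\tfrac12\|(I-\Pi^j)Qx\|^2$. If all $D_j$ are positive, then $T_0-T_j=D_j(\hat\beta_j-\beta)$, and $\beta<\hat\beta_{(k)}$ is exactly the event in (5). The event $\beta>\hat\beta_{(m-k)}$ is disjoint from it and is treated in the same way. This proves the lower bound on the coverage.

Now let the errors have densities and let $n/m\ge p+1$. The data $(\mathbf z,x,u)$ are a surjective linear image of the errors and so have a density. Where the $mp+1$ columns in step 2 are linearly independent, $D_j$ and $T_0-T_j$ are rational functions of the data. Take the columns of $\mathbf z$ to be the first $p$ unit vectors, and let $x=u$ be unit vector number $p+1$. These vectors lie in distinct orbits of the shift. The $mp+1$ columns are then independent, and $D_j=T_0-T_j=1$ for all $j\ne0$. Hence $D_j>0$ and $T_0\ne T_j$ almost surely. By cyclic invariance there are almost surely no ties, so (5) is an equality. ∎

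*Proof of Proposition 3.8.* Each regression has $n/2\ge p+1$ observations with a joint density, so $\tilde\beta_j$ is almost surely defined. Let $\Pi_j$ be the permutation matrix of $i\mapsto i\oplus j$, and let $Q_j$ be the projection onto the orthogonal complement of the columns of $(I-\Pi_j)\mathbf z$. By (1),
$$\tilde\beta_j-\beta=\frac{\{Q_j(I-\Pi_j)x''\}^T(I-\Pi_j)u'}{\|Q_j(I-\Pi_j)x''\|^2}.$$

For $h=0,\dots,m-1$, let $\mathcal E_h$ be the array of errors after applying $\Pi_h$ to the samples of the errors in $\mathbf S$. All $\mathcal E_h$ have the same law. Since $(I-\Pi_j)\Pi_j=-(I-\Pi_j)$, passing from $\mathcal E_h$ to $\mathcal E_{h\oplus j}$ changes the signs of $(I-\Pi_j)\mathbf z_1$ and $(I-\Pi_j)u'$. It thus preserves $Q_j$ and changes the sign of $\tilde\beta_j-\beta$.

Taking $j=h\oplus h'$ shows that two arrays $\mathcal E_h$ and $\mathcal E_{h'}$ with $h\ne h'$ cannot both give $\min_j\tilde\beta_j>\beta$. This event therefore has probability at most $1/m$. The same holds for $\max_j\tilde\beta_j<\beta$. ∎

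## D Proof of Theorem 3.9

Replace $\mathbf Z$ by uncorrelated variables of unit variance with the same span. Let $r$ and $e$ be the data vectors of the standardized population residuals of $X$ on $\mathbf Z$ and of $Y$ on $X$ and $\mathbf Z$. They are independent by Proposition 3.4. With $v=v(\mathbf Z)$,
$$\hat\beta_j-\beta=\sqrt v\;\frac{r^TQ(I-\Pi^j)e}{r^TQ(I-\Pi^j)r}.\tag{6}$$

If the kurtoses are at most $\kappa$, every linear form in the errors with unit variance has fourth moment at most $\max(\kappa,3)$. Let $f_1$ and $f_2$ be data vectors of such forms. Then $f_1^T\Pi^jf_2$ is a sum of $n$ terms of bounded variance, each independent of all but at most two others. Its variance is thus $O(n)$. Its mean is zero if $j\not\equiv0$ modulo $m$, or if the forms are uncorrelated. Similarly, $\mathbf 1^Tf_1$ has mean zero and variance $n$.

For $\mathbf w=(\mathbf 1,\mathbf z,\dots,\Pi^{m-1}\mathbf z)$ it follows that
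$$E\|\mathbf w^T\mathbf w/n-I\|_F^2=O\{(mp+1)^2/n\}\to0,\qquad E\|\mathbf w^Tr\|^2+E\|\mathbf w^Te\|^2=O\{(mp+1)n\}.$$
With $H=I-Q$, both $\|Hr\|^2$ and $\|He\|^2$ are therefore $O_P(mp+1)=o_P(\sqrt n)$. As $H$ commutes with $\Pi$, replacing $Q$ by $I$ changes the numerator and the denominator in (6) by $o_P(\sqrt n)$, uniformly in $j$. Moreover, $r^Tr/n\to1$ in probability and $\max_{j\ne0}|r^T\Pi^jr|=O_P(\sqrt{mn})=o_P(n)$. Put $\zeta_j=r^T\Pi^je/\sqrt n$. Uniformly in $j\neq0$,
$$\sqrt{n/v}\,(\hat\beta_j-\beta)=\{1+o_P(1)\}\{\zeta_0-\zeta_j+o_P(1)\}.\tag{7}$$
The same bounds apply to the smaller projection onto the columns of $(\mathbf 1,\mathbf z)$, so
$$\sqrt{n/v}\,(\hat\beta_{yx.\mathbf z}-\beta)=\zeta_0+o_P(1).\tag{8}$$

It remains to find the quantiles of the $\zeta_j$, for which we follow Hoeffding (1952). Take any sequences of indices $j\ne h$ and constants $a_1,a_2$, and let $f=a_1\Pi^je+a_2\Pi^he$. The moment bounds above give
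$$\|f\|^2/n\to a_1^2+a_2^2,\qquad\sum_if_i^4/n^2\to0$$
in probability. Conditionally on $e$, Lyapunov's theorem applies to $a_1\zeta_j+a_2\zeta_h=r^Tf/\sqrt n$. So $(\zeta_j,\zeta_h)$ converges to a pair of independent standard normal variables. Since the sequences were arbitrary, the convergence is uniform over pairs.

At each point, the empirical distribution function of $\zeta_1,\dots,\zeta_{m-1}$ therefore has mean tending to $\Phi$ and variance tending to zero. As $k/m\to\alpha/2$, the $k$th smallest and $k$th largest of these values converge in probability to $-z_\alpha$ and $z_\alpha$. The remainders in (7) are uniform and $\zeta_0=O_P(1)$, so the standardized endpoints of the interval are $\zeta_0\pm z_\alpha+o_P(1)$. Comparing with (8) proves the theorem. ∎
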